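# The Price of Not Knowing the Arrivals in Cost-aware Labeling of Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cost-aware labeling, a learner sees $T$ inputs one at a time, pays $B$ for each label it requests, and pays the absolute error of each prediction. For discrete input types, Cai and Kandasamy (2023) gave one algorithm that is nearly optimal for every arrival pattern, so knowing the arrivals in advance is worth almost nothing. We ask what this knowledge is worth when inputs share information through a kernel. We show that it can be worth a power of $T$, and we find the power. Under a Gaussian process prior with $B=1$, the optimal ratio to a learner that knows the arrivals is $\Theta(T^{28/345})$ in the worst case over kernels. For functions of bounded RKHS norm, it is $\tilde\Theta(\min\{(B^2T)^{1/9},(T/B)^{2/9}\})$, and the lower bound holds for a squared exponential kernel in high dimension. Both upper bounds come from explicit algorithms that apply to arbitrary normalized kernels.

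## 1 Introduction

An expensive measurement can often be made only while its subject is present. A clinic cannot test a patient who has left, even if the result would have been informative about many later patients. The value of a label therefore depends on inputs that have not yet arrived.

Cai and Kandasamy (2023) model such problems as follows. On round $t$, the learner receives $x_t$ and decides whether to buy a noisy label $y_t=f(x_t)+\epsilon_t$. We write $\ell_t=1$ if it does and $\ell_t=0$ otherwise. It then outputs a prediction $p_t$. Its loss is
$$L_T=BN_T+\sum_{t=1}^T|f(x_t)-p_t|,\qquad N_T=\sum_{t=1}^T\ell_t .$$
Suppose the inputs are discrete types, with type $k$ arriving $M_{T,k}$ times. Their threshold rule has loss $\tilde O(B^{1/3}\sum_kM_{T,k}^{2/3})$, and they give a matching lower bound for each arrival pattern. For kernels they give only worst-case bounds, although their experiments show gains on skewed arrivals.

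Can one algorithm also be nearly optimal on every arrival sequence in the kernel setting? If not, how close can it come?

Let $\mathcal L(A,\mathbf x)$ be the expected loss of a randomized algorithm $A$ on a fixed stream $\mathbf x=(x_1,\dots,x_T)$. We average over $f$ in §2 and take the worst $f$ in §3. Algorithms know $T$, $B$ and the kernel $\kappa$. The benchmark
$$\mathcal L^*(\mathbf x)=\inf_A\mathcal L(A,\mathbf x)$$
lets the algorithm be designed for $\mathbf x$, but it must still buy each label on the round when that input arrives. The *price of not knowing the arrivals* is
$$\rho_\kappa=\inf\{\rho:\ \text{some }A\text{ has }\mathcal L(A,\mathbf x)\le\rho\,\mathcal L^*(\mathbf x)\text{ for all }\mathbf x\}.$$

**Our contributions** determine the largest price that a kernel can have.

- In §2, $f$ is drawn from a Gaussian process (GP). A randomized rule with five uncertainty thresholds has ratio at most $24(B^2T)^{28/345}$. This is optimal up to a constant for $T^{-1/2}\le B\le T^{32/281}$, already for the linear kernel on $[0,1]$.
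- In §3, $f$ lies in the unit ball of a reproducing kernel Hilbert space (RKHS) and the noise is bounded, as in Cai and Kandasamy. For all $T^{-1/2}\le B\le T$, the largest price is $\min\{(B^2T)^{1/9},(T/B)^{2/9}\}$ up to logarithmic factors. Hence their matching arrival-dependent bounds have no analogue for general kernels.

### Related work

The closest work besides Cai and Kandasamy is that of Chen et al. (2021). For linear regression with squared error, they label with probability proportional to an uncertainty estimate. They prove minimax optimality over classes of streams described by the dimensions and durations of hidden domains. Our benchmark is the optimum for each individual stream.

Variance thresholds appear in Cesa-Bianchi et al. (2009), and uniform random labeling with importance weights in Cesa-Bianchi et al. (2005). We use both ideas. Huang and Pinson (2026) study variance-based label purchasing empirically.

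Eghbali et al. (2018) give competitive algorithms for online experimental design. They maximize a function of the final information matrix under a budget, so the prediction targets do not depend on the stream. Knowing the input sequence in advance was studied for classification with free labels by Ben-David et al. (1997).

The analysis in §3 uses the classical link between linear estimators and least favorable Gaussian priors (Pinsker, 1980; Juditsky and Nemirovski, 2018). It also uses a subroutine that applies exponential-potential load balancing (Aspnes et al., 1997) to matrices, as in Zouzias (2012). We analyze that subroutine with the Rademacher–Menshov dyadic decomposition, in a step modeled on the maximal inequality of Junge (2002). The log-determinant potential in Lemma 7 is a relative form of the information gain of Srinivas et al. (2010).

## 2 Gaussian Process Prior

We begin with the simpler setting. Let $\kappa(x,x)\le1$, let $f\sim\mathcal{GP}(0,\kappa)$, and let the noise be i.i.d. $\mathcal N(0,1)$. Here $\mathcal L(A,\mathbf x)=\mathbb EL_T$.

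Throughout the paper, $T\ge2$ and $B\ge T^{-1/2}$. Let $\phi_t\in\mathbb R^T$ be the coordinates of $\kappa(x_t,\cdot)$ in the Gram–Schmidt basis of $\kappa(x_1,\cdot),\kappa(x_2,\cdot),\dots$, padded with zeros. Then $\phi_t$ is available on round $t$, and $\phi_s^\top\phi_t=\kappa(x_s,x_t)$. We write $\|z\|_M^2=z^\top Mz$. For a matrix, $\|\cdot\|$ is the operator norm.

### 2.1 Algorithm

Put $h=(B^2T)^{1/345}$ and $R=h^{28}$. Define thresholds $\tau_i$ and probabilities $q_i$ by the following table.

| $i$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\tau_i/B$ | $h^{-18}$ | $h^{-32}$ | $h^{-48}$ | $h^{-73}$ | $h^{-115}$ |
| $q_i$ | $1$ | $h^{-4}$ | $h^{-22}$ | $h^{-56}$ | $h^{-115}$ |

These values solve the system
$$Bq_i=R\tau_i\sqrt{q_{i-1}},\quad q_{i-1}\tau_{i-1}^2=R\tau_i^2\quad(1\le i\le4),\qquad \tau_4=Bq_4,\quad T\tau_4^3=B.\tag{1}$$

> **Algorithm 1.** Set $P_0=I$. On round $t$:
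> 1. Compute the uncertainty $\hat\sigma_t=\|\phi_t\|_{P_{t-1}^{-1}}$.
> 2. Set $w_t=q_i$ for the smallest $i$ with $\hat\sigma_t>\tau_i$, or $w_t=0$ if there is none.
> 3. Label with probability $w_t$. In either case, set $P_t=P_{t-1}+w_t\phi_t\phi_t^\top$.
> 4. Output $p_t=\phi_t^\top P_t^{-1}\sum_{s\le t}\ell_sy_s\phi_s$.

### 2.2 Theoretical Results

All proofs are in the Appendix.

**Theorem 1 (Upper bound).** *For every kernel as above and every stream, Algorithm 1 satisfies $\mathcal L(A,\mathbf x)\le24\,(B^2T)^{28/345}\,\mathcal L^*(\mathbf x)$.*

**Theorem 2 (Lower bound).** *If $B\le T^{32/281}$, then the kernel $\kappa(x,x')=xx'$ on $[0,1]$ has $\rho_\kappa\ge(B^2T)^{28/345}/56$.*

In this range, no kernel is harder than a rank-one kernel by more than a constant factor.

**Proof sketches.** The lower bound presents four blocks of progressively less informative inputs. The stream may become trivial after any block, so a competitive learner can label only a small part of each. The benchmark labels a whole block whenever it knows that another follows. For the upper bound, a potential argument shows that the benchmark can be much better informed on many rounds only by buying many labels. Both arguments lead to the system (1).

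## 3 RKHS Setting

**Assumptions and problem set up.** Let $\kappa(x,x)=1$, as for the squared exponential (SE) and Matérn kernels. Assume $\|f\|_\kappa\le1$ and $|\epsilon_t|\le1$, with $\epsilon_t$ of mean zero given the history and $\ell_t$. Now $\mathcal L(A,\mathbf x)$ is the supremum of $\mathbb EL_T$ over all such functions and noise laws.

For $T^{-1/2}\le B\le T$, put
$$\tau=(B/T)^{1/3},\quad G=B^{1/3}T^{2/3},\quad q=(B^2T)^{-1/3},\quad r=\min\{(B^2T)^{1/9},(T/B)^{2/9}\}.$$
Up to constants, $\tau$, $G$ and $q$ are the optimal accuracy, loss and labeling rate for a single type. We have $\tau,q\le1\le r$ and
$$G=\tau T=B/\tau^2=BqT=\sqrt{T/q},\qquad r^3=\min\{\tau G,\ G/B\}.\tag{2}$$
The minimum equals $\tau G$ exactly when $B\le T^{1/4}$.

**A proxy for the benchmark.** Let $w$ be a vector of labeling probabilities. For coefficients $a\in\mathbb R^t$, define a bias vector and a variance by
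$$b_t(a)=\phi_t-\sum_{s\le t}a_s\phi_s,\qquad v_w(a)=\sum_{s\le t}a_s^2/w_s .$$
Whenever $v_w$ is used, we require $a_s=0$ if $w_s=0$, and we set $0/0=0$. For $\Sigma\succeq0$, let
$$\sigma_t(\Sigma,w)^2=\min_a\{v_w(a)+b_t(a)^\top\Sigma\,b_t(a)\}.\tag{3}$$
This is the posterior variance of $\theta^\top\phi_t$ when $\theta\sim\mathcal N(0,\Sigma)$ and each $\theta^\top\phi_s$, $s\le t$, is observed with precision $w_s$. It is continuous in $(\Sigma,w)$. For $\Sigma\succ0$ it equals $\phi_t^\top(\Sigma^{-1}+\sum_{s\le t}w_s\phi_s\phi_s^\top)^{-1}\phi_t$.

With $\mathcal S=\{\Sigma\succeq0:\operatorname{tr}\Sigma\le1\}$, define
$$\mathrm{Err}_n(w)=\max_{\Sigma\in\mathcal S}\sum_{t\le n}\sigma_t(\Sigma,w),\qquad V_n=\min_{w\in[0,1]^n}\{B\|w\|_1+\mathrm{Err}_n(w)\}.$$
Both quantities are known on round $n$, are nondecreasing in $n$, and are at least $1/\sqrt2$ (take $\Sigma=\phi_1\phi_1^\top$).

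### 3.1 Algorithm

The algorithm labels for two reasons. It labels a set $H$ of poorly explained inputs at rate $r^{-2}$, as insurance against future arrivals. Once the proxy shows that it can afford to, it also labels all inputs at rate $q$.

It runs two copies of a subroutine, BALANCE. On round $t$, BALANCE receives a number $U_t>0$ and a nonempty closed *menu* of positive semidefinite matrices of size $T+1$. Let $\Lambda=1+\lfloor\log_2T\rfloor$ and $\lambda_t=2^{\lceil\log_2U_t\rceil}$. Let $S$ be the sum of its earlier outputs on rounds $s$ with $\lambda_s=\lambda_t$. It returns a menu item $Z$ that minimizes
$$\operatorname{tr}\exp\big((S+Z)/(4\Lambda^2\lambda_t)\big).$$
Below, $c\oplus M$ is the block-diagonal matrix with scalar block $c$ and matrix block $M$.

> **Algorithm 2.** Set $H=\emptyset$. On round $t$:
> 1. If $B\le T^{1/4}$, give the first copy $U_t=3V_t$ and the menu
> $$\{\tau\oplus0\}\ \cup\ \{0\oplus b_t(a)b_t(a)^\top/\tau:\ \|a\|_2\le\tau,\ \|a\|_1\le\tfrac12\}.$$
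> If it returns $\tau\oplus0$, add $t$ to $H$.
> 2. Label with probability $w_t=\max\{r^{-2}\mathbf 1\{t\in H\},\ q\,\mathbf 1\{V_t>G/r\}\}$.
> 3. Give the second copy $U_t=3\,\mathrm{Err}_t(w)$ and the menu
> $$\{(c+v_w(a)/c)\oplus b_t(a)b_t(a)^\top/c:\ a\in\mathbb R^t,\ c>0\}.$$
> 4. With the selected $a$, output $p_t=\sum_{s\le t}a_s\ell_sy_s/w_s$.

The second menu is closed, since a bound on the trace confines $(a,c)$ to a compact set. Ties are broken by a fixed rule, so $H$, $w$ and all coefficients are deterministic functions of the inputs.

### 3.2 Theoretical Results

**Theorem 3 (Upper bound).** *There is a universal constant $C$ such that, for every kernel as above and every stream, Algorithm 2 satisfies $\mathcal L(A,\mathbf x)\le C\,r\,(\log T)^5\,\mathcal L^*(\mathbf x)$.*

**Theorem 4 (Lower bound).** *Some SE kernel on $[0,1]^T$ has $\rho_\kappa\ge r/256$.*

The largest price is therefore $\tilde\Theta(T^{1/9})$ when $B$ is constant. It peaks at $\tilde\Theta(T^{1/6})$ when $B=T^{1/4}$, and it is polylogarithmic at both ends of the range of $B$.

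**Proof sketches.** In the lower bound, many nearly unrelated inputs each arrive about $r^2$ times. The norm constraint makes it cheap to predict zero on all of them. A long run of inputs weakly correlated with just one of them follows, and only the benchmark knows which one to label.

For the upper bound, labeling $H$ at rate $r^{-2}$ loses at most a factor $r$ in standard deviation. The menu in step 1 ensures that the benchmark's labels outside $H$ carry little additional information. Either this information is negligible, or the benchmark is so expensive that we can afford to recover it by uniform labeling.

## 4 Conclusion

When inputs share information through a kernel, advance knowledge of the arrivals can reduce the loss by a polynomial factor. For constant labeling cost, the worst-case exponent is $28/345$ under a GP prior and $1/9$ over an RKHS ball. Our results concern streams fixed in advance and a known horizon. Theorem 4 lets the dimension and lengthscale depend on $T$ and $B$, so it does not determine the price for a fixed Matérn kernel in fixed dimension.

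# Appendix

## A Proofs

The proofs use Lemmas 7 and 8 and the minimax theorem, which are in §B.

### A.1 Proof of Theorem 1

Given the history through round $t$ and the learner's random seed, $f(x_t)$ is Gaussian with standard deviation $\sigma_t(I,\ell)$, even under adaptive labeling. Every prediction thus has conditional expected error at least $\sqrt{2/\pi}\,\sigma_t(I,\ell)$, with equality for the posterior mean. It follows that some fixed $w^*\in\{0,1\}^T$ is optimal:
$$\mathcal L^*(\mathbf x)=BN^*+\sqrt{2/\pi}\,S^*,\qquad N^*=\|w^*\|_1,\quad S^*=\sum_t\sigma_t^*,\quad\sigma_t^*=\sigma_t(I,w^*).$$

Algorithm 1 predicts $\sum_sa_s\ell_sy_s/w_s$ with $a_s=w_s\phi_s^\top P_t^{-1}\phi_t$, which is the minimizer in (3) for $\Sigma=I$. Given $f$, the variables $\ell_sy_s/w_s$ with $w_s>0$ are independent and have means $f(x_s)$. Since $\mathbb Ey_s^2\le2$,
$$\mathbb E(p_t-f(x_t))^2\le\|b_t(a)\|_2^2+2v_w(a)\le2\hat\sigma_t^2 .$$
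Hence $\mathcal L(A,\mathbf x)\le B\sum_tw_t+\sqrt2\sum_t\hat\sigma_t$.

**Good and bad rounds.** Fix $j\in\{0,1,2,3\}$. Call round $t$ *$j$-good* if $\hat\sigma_t\le2\sigma_t^*/\sqrt{q_j}$, and *$j$-bad* otherwise. Apply Lemma 7 with $P_0=I$, $g_t=w_t$ and $u_t=q_jw_t^*\mathbf 1\{\hat\sigma_t\le\tau_j\}$. By (1),
$$J\le q_j\tau_j^2N^*=R\tau_{j+1}^2N^*.$$
Since $w_t+u_t\ge q_jw_t^*$ and $q_j\le1$, we have $\|\phi_t\|_{Q_t^{-1}}\le\sigma_t^*/\sqrt{q_j}$. On a $j$-bad round, therefore,
$$\|\phi_t\|_{Q_t^{-1}}^2<\frac{\hat\sigma_t^2}{4},\qquad\|\phi_t\|_{P_t^{-1}}^2=\frac{\hat\sigma_t^2}{1+w_t\hat\sigma_t^2}\ge\frac{\hat\sigma_t^2}{2}.$$
Lemma 7(b) now gives
$$\sum_{t\ j\text{-bad}}w_t\hat\sigma_t^2\le4R\tau_{j+1}^2N^*.\tag{4}$$
By Lemma 7(a), a $j$-bad round can exist only if $J>1$, and hence only if $R\tau_{j+1}^2N^*>1$.

**Labeling cost.** Let $I_0=\{t:\hat\sigma_t>\tau_1\}$, and let $I_j=\{t:\tau_{j+1}<\hat\sigma_t\le\tau_j\}$ for $j=1,2,3$. These sets partition the rounds with $w_t>0$. By (1) and $B\le R\tau_0$, every $t\in I_j$ has $Bw_t\le R\sqrt{q_j}\,\hat\sigma_t$. This is at most $2R\sigma_t^*$ when $t$ is $j$-good. By (4), the $j$-bad rounds of $I_j$ have $\sum w_t\le4RN^*$. Thus
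$$B\sum_tw_t\le2RS^*+16RBN^*.$$

**Prediction error.** Take $j=3$, so that $q_3=R^{-2}$, and split $\sum_t\hat\sigma_t$ into three parts.

- The good rounds contribute at most $2RS^*$.
- A bad round with $\hat\sigma_t>\tau_4$ has $w_t\ge\tau_4/B$, so $\hat\sigma_t\le Bw_t\hat\sigma_t^2/\tau_4^2$. By (4), these rounds contribute at most $4RBN^*$.
- The other bad rounds, if there are any, contribute at most $T\tau_4=B/\tau_4^2\le RBN^*$.

Altogether,
$$\mathcal L(A,\mathbf x)\le(2+2\sqrt2)RS^*+(16+5\sqrt2)RBN^*\le24R\,\mathcal L^*(\mathbf x).\qquad\blacksquare$$

### A.2 Proof of Theorem 2

Since $\rho_\kappa\ge1$, we may assume $R>56$. Here $f(x)=\theta x$ with $\theta\sim\mathcal N(0,1)$. The hypothesis on $B$ is equivalent to $\tau_1\le1$.

Put $M_i=1/(q_i\tau_i^2)\ge1$ for $1\le i\le4$. Then $M_4=T$, and $M_i\le Th^{-143}\le T/56$ for $i\le3$. Let $m_i=\lceil M_i\rceil$ for $i\le3$, and let $m_4=T-m_1-m_2-m_3\ge T/2$. Block $i$ consists of $m_i$ copies of the input $\tau_i$. The stream $\mathbf x^{(j)}$ consists of blocks $1,\dots,j$ followed by zeros.

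On $\mathbf x^{(j)}$, consider labeling exactly blocks $1,\dots,j-1$. During block $i\le j$, the posterior precision of $\theta$ is at least $1/q_{i-1}$. By (1), the error on block $i$ is at most $2M_i\tau_i\sqrt{q_{i-1}}=2B/(R\tau_i^2)$. Labeling block $i-1$ costs at most $2BM_{i-1}=2B/(R\tau_i^2)$. There are at most seven such terms, so
$$\mathcal L^*(\mathbf x^{(j)})\le14B/(R\tau_j^2).$$

Suppose $A$ has ratio $\rho$, and put $\delta=14\rho/R$. Let $n_j$ be the number of labels it buys in block $j$. Its guarantee on $\mathbf x^{(j)}$ gives $\tau_j^2\,\mathbb En_j\le\delta$. The law of $n_j$ is the same on $\mathbf x^{(4)}$, because the two streams agree through block $j$.

On $\mathbf x^{(4)}$, the expected posterior precision therefore never exceeds $1+4\delta$. Jensen's inequality, applied to the errors in block 4, gives
$$\sqrt{\frac2\pi}\;\frac{T\tau_4}{2\sqrt{1+4\delta}}\le\mathcal L(A,\mathbf x^{(4)})\le\frac{\delta B}{\tau_4^2}=\delta T\tau_4 .$$
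This forces $\delta>1/4$, so $\rho>R/56$. $\blacksquare$

### A.3 Proof of Theorem 3

We first relate the proxy to the benchmark and to the two menus. We then bound the labeling cost and the prediction error in terms of the proxy.

**Lemma 5.** $V_T\le18\sqrt{\log T}\,\mathcal L^*(\mathbf x)$.

*Proof.* By (3), $\sigma_t$ is concave in $\Sigma$. For $\Sigma\succ0$,
$$\sigma_t^{-2}=\min_{z^\top\phi_t=1}z^\top\Big(\Sigma^{-1}+\sum_{s\le t}w_s\phi_s\phi_s^\top\Big)z$$
is concave in $w$, so $\sigma_t$ is convex in $w$. This extends to singular $\Sigma$ by continuity. The minimax theorem gives $\Sigma^*\in\mathcal S$ with
$$B\|w\|_1+\sum_t\sigma_t(\Sigma^*,w)\ge V_T\quad\text{for all }w\in[0,1]^T.$$

Take any algorithm $A$ and extend it arbitrarily to all real labels. We may assume $|p_t|\le1$, since clipping cannot increase $\mathcal L$. Let $\alpha^{-2}=80\log T$. Run $A$ with $f(x_t)=\theta^\top\phi_t$, where $\theta\sim\mathcal N(0,\alpha^2\Sigma^*)$, and with i.i.d. $\mathcal N(0,\alpha^2)$ noise. The posterior standard deviation on round $t$ is $\alpha\sigma_t(\Sigma^*,\ell)$. As in §A.1, this gives $\mathbb EL_T\ge\sqrt{2/\pi}\,\alpha V_T$.

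Let $\mathcal E$ be the event that $\|\theta\|_2\le1$ and $|\epsilon_t|\le1$ for all $t$. Given $\mathcal E$ and $\theta$, the values $f(x_t)$ come from a function in the unit ball, and the noise is independent, symmetric and bounded. Hence $\mathbb E[L_T\mathbf 1_{\mathcal E}]\le\mathcal L(A,\mathbf x)$.

We have $\mathbb Ee^{\epsilon_t^2/(4\alpha^2)}=\sqrt2$, and Jensen's inequality gives $\mathbb Ee^{\|\theta\|_2^2/(4\alpha^2)}\le\sqrt2$. Thus $\mathbb P(\mathcal E^c)\le\sqrt2(T+1)T^{-20}$. Since $L_T\le T(T+1+\|\theta\|_2)$, Cauchy–Schwarz gives
$$\mathbb E[L_T\mathbf 1_{\mathcal E^c}]\le3T^{-7.5}\le0.29\,\alpha V_T,$$
where we used $T\ge2$ and $V_T\ge1/\sqrt2$. Therefore $\mathcal L(A,\mathbf x)\ge\alpha V_T/2$. $\square$

**Lemma 6.** *For every $n$ and $w$, there are $a_t\in\mathbb R^t$ and $c_t>0$ such that*
$$\sum_{t\le n}\Big(c_t+\frac{v_w(a_t)}{c_t}\Big)+\Big\|\sum_{t\le n}\frac{b_t(a_t)b_t(a_t)^\top}{c_t}\Big\|\le3\,\mathrm{Err}_n(w).$$

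*Proof.* The function $\sum_t\big[c_t+\big(v_w(a_t)+b_t(a_t)^\top\Sigma\,b_t(a_t)\big)/c_t\big]$ is jointly convex in $(a,c)$ and affine in $\Sigma$. Its maximum over $\mathcal S$ is the left side above. Its infimum over $(a,c)$ is $2\sum_t\sigma_t(\Sigma,w)$. By the minimax theorem, the infimum of the left side is $2\,\mathrm{Err}_n(w)$, which is positive. $\square$

From now on, $w$ denotes the probabilities chosen by Algorithm 2. Let $\Gamma=O(\log^3T)$ be as in Lemma 8, and put $\mu_n=rV_n/G$. For a given $n$, let $w^*$ attain $V_n$, so that $\|w^*\|_1\le V_n/B$.

**Step 1: the labeling cost.** Suppose $B\le T^{1/4}$. We check the hypothesis of Lemma 8 for the first copy of BALANCE.

If $V_n>G$, choose $\tau\oplus0$ on every round. The sum has norm $\tau n\le G<V_n$.

If $V_n\le G$, apply Lemma 6 to $w^*$ and put $\delta_t=c_t+v_{w^*}(a_t)/c_t$. When $\delta_t>\tau$, choose $\tau\oplus0$. Otherwise $c_t\le\tau$ and $v_{w^*}(a_t)\le\tau^2/4$, so
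$$\|a_t\|_2\le\frac\tau2,\qquad\|a_t\|_1\le\sqrt{v_{w^*}(a_t)\,\|w^*\|_1}\le\frac\tau2\sqrt{G/B}=\frac12 .$$
We may therefore choose the menu item given by $a_t$. In both cases, the chosen item is $\preceq\delta_t\oplus b_t(a_t)b_t(a_t)^\top/c_t$. The sum thus has norm at most $3V_n$.

For $t\notin H$, let $\bar a_t$ be the coefficients that the first copy selects, and put $\bar b_t=b_t(\bar a_t)$. Lemma 8 gives, for all $n$,
$$\tau|H|\le3\Gamma V_T,\qquad\Big\|\sum_{t\le n,\ t\notin H}\bar b_t\bar b_t^\top\Big\|\le3\Gamma\tau V_n.\tag{5}$$
In this regime $B/\tau=r^3$, so
$$B\|w\|_1\le Br^{-2}|H|+G\,\mathbf 1\{V_T>G/r\}\le(3\Gamma+1)\,rV_T.\tag{6}$$
If $B>T^{1/4}$, then $H=\emptyset$ and (6) still holds.

**Step 2: labels outside $H$ carry little information.** Fix $n$ and a positive definite $\Sigma\in\mathcal S$. Put
$$\bar P_t=r^2\Sigma^{-1}+\sum_{s\le t,\ s\in H}\phi_s\phi_s^\top,\qquad\bar\sigma_t=\|\phi_t\|_{\bar P_t^{-1}},\qquad J_n=\sum_{t\le n,\ t\notin H}w_t^*\bar\sigma_t^2 .$$
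We claim that
$$1+J_n\le49\,\Gamma\,(1+\mu_n)^2.\tag{7}$$

If $B>T^{1/4}$, then $\bar\sigma_t^2\le r^{-2}$ and (2) give $J_n\le V_n/(Br^2)=\mu_n$, which suffices.

Now let $B\le T^{1/4}$. For $t\notin H$, put $\beta_t=\|\bar b_t\|_\Sigma/r$. By (5) and $r^3=\tau G$,
$$D:=\sum_{t\le n,\ t\notin H}\beta_t^2\le3\Gamma\tau V_n/r^2=3\Gamma\mu_n .$$
For $t\notin H$, take the $\bar P_t^{-1}$-norm of the identity $\phi_t=\sum_{s\le t}\bar a_{t,s}\phi_s+\bar b_t$. Its parts are bounded as follows.

- The sum of the terms with $s\in H$ has norm at most $\|\bar a_t\|_2$, because $\bar P_t\succeq\sum_{s\le t,\,s\in H}\phi_s\phi_s^\top$.
- Each other $\phi_s$ has norm at most $\bar\sigma_s$.
- The vector $\bar b_t$ has norm at most $\beta_t$.

Let $\zeta=\max_{t\le n,\ t\notin H}(\bar\sigma_t-\beta_t)_+$, with an empty maximum equal to zero. The two constraints in the menu give
$$\bar\sigma_t-\beta_t\le\tau+\sum_{s\le t,\ s\notin H}|\bar a_{t,s}|(\beta_s+\zeta)\le\tau+\tau\sqrt D+\zeta/2 .$$
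Hence $\zeta\le2\tau(1+\sqrt D)$. Since $\tau^2\|w^*\|_1\le V_n/G\le\mu_n$, we obtain
$$J_n\le2D+2\zeta^2\|w^*\|_1\le2D+16(1+D)\mu_n,$$
which implies (7).

**Step 3: the labels suffice for every prior.** Keep $\Sigma$ fixed. Apply Lemma 7 up to round $n$ with
$$P_0=r^2\Sigma^{-1},\qquad g_t=r^2w_t,\qquad u_t=w_t^*\mathbf 1\{t\notin H\}.$$
For $t\notin H$ we have $P_{t-1}\succeq\bar P_{t-1}=\bar P_t$, so $J\le J_n$. Also $g_t+u_t\ge w_t^*$ for all $t\le n$. Therefore
$$\sigma_t(\Sigma,w)=r\|\phi_t\|_{P_t^{-1}},\qquad\sum_{t\le n}\|\phi_t\|_{Q_t^{-1}}\le\sum_{t\le n}\sigma_t(\Sigma,w^*)\le V_n .$$

Let $n_0$ be the last round with $\mu_{n_0}\le1$, or $0$ if there is none. If $n_0>0$, take $n=n_0$. Lemma 7(a) and (7) give
$$\sum_{t\le n_0}\sigma_t(\Sigma,w)\le r\sqrt{1+J_{n_0}}\,V_{n_0}\le14\sqrt\Gamma\,rV_T .$$

If $n_0<T$, take $n=T$. Then $\mu_T>1$, and $g_t\ge r^2q$ for all $t>n_0$. By Lemma 7(b), the differences $d_t=\|\phi_t\|^2_{P_t^{-1}}-\|\phi_t\|^2_{Q_t^{-1}}$ satisfy $\sum_{t>n_0}d_t\le J_T/(r^2q)$. Cauchy–Schwarz, (2) and (7) give
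$$\sum_{t>n_0}\sigma_t(\Sigma,w)\le rV_T+r\sum_{t>n_0}\sqrt{d_t}\le rV_T+G\sqrt{J_T}\le(1+14\sqrt\Gamma)\,rV_T .$$

Positive definite matrices are dense in $\mathcal S$, so
$$\mathrm{Err}_T(w)\le29\sqrt\Gamma\,rV_T.\tag{8}$$

**Step 4: the prediction error.** Write $f(x_t)=\theta^\top\phi_t$ with $\|\theta\|_2\le1$. For $w_s>0$, the variables $\ell_sy_s/w_s-f(x_s)$ are martingale differences with second moment at most $2/w_s$. Let $(a_t,c_t)$ be the choice of the second copy, and put $b_t=b_t(a_t)$. Then
$$\mathbb E|p_t-f(x_t)|\le|\theta^\top b_t|+\sqrt{2v_w(a_t)}\le c_t+\frac{v_w(a_t)}{c_t}+\frac{(\theta^\top b_t)^2}{2c_t}.$$
The sum over $t$ is at most $3/2$ times the norm of the sum of that copy's outputs. Lemma 6 verifies the hypothesis of Lemma 8 for this copy. The total expected error is thus at most $\frac92\Gamma\,\mathrm{Err}_T(w)$.

With (6) and (8), we get $\mathcal L(A,\mathbf x)\le135\,\Gamma^{3/2}rV_T$. Lemma 5 completes the proof. $\blacksquare$

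### A.4 Proof of Theorem 4

We may assume $r>256$, so $\tau<1$. Then $\kappa(x,x')=\tau^{\|x-x'\|_2^2}$ is an SE kernel on $[0,1]^T$. Let $e_1,\dots,e_T$ be the standard basis, and put
$$K=\lceil\tau^{-2}\rceil,\qquad m=\lceil r^2\rceil .$$
By (2), $Km\le4r^2/\tau^2\le4T/r\le T/2$.

For $1\le i\le K$, the stream $\mathbf x^{(i)}$ has two phases. The first presents $m$ copies of each of $e_1,\dots,e_K$, in an order that does not depend on $i$. The second presents $x_t=e_i+e_t$ for $Km<t\le T$.

**The benchmark is at most $8G/r$.** Label the $m$ copies of $e_i$, and let $\bar y$ be the average of those labels. Predict $0$ in the first phase and $\tau\bar y$ in the second. The labels cost $Bm\le2Br^2\le2G/r$.

The kernel matrix of $e_1,\dots,e_K$ has largest eigenvalue $1+(K-1)\tau^2\le2$, so $\sum_kf(e_k)^2\le2$. The error in the first phase is thus at most $m\sqrt{2K}\le4r^2/\tau\le4G/r$.

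For $t>Km$, let $\xi_t=\kappa(x_t,\cdot)-\tau\kappa(e_i,\cdot)$. Then $\|\xi_t\|_\kappa^2=1-\tau^2$, and $\langle\xi_s,\xi_t\rangle=\tau^2-2\tau^2+\tau^2=0$ for $s\ne t$. Bessel's inequality and $G^2/T=\tau G\ge r^2$ give
$$\sum_{t>Km}|f(x_t)-\tau f(e_i)|\le\sqrt T\le G/r .$$
Finally, $T\tau\,\mathbb E|\bar y-f(e_i)|\le G/\sqrt m\le G/r$. Adding the four terms gives $\mathcal L^*(\mathbf x^{(i)})\le8G/r$.

**Every algorithm loses $G/32$ on one of these streams.** Suppose that $\mathcal L(A,\mathbf x^{(i)})<G/32$ for all $i$. Consider the functions $0$ and $f_i=\kappa(e_i,\cdot)/4$, with independent labels in $\{\pm\frac12\}$ that have the correct means. These problems are admissible.

Under $f=0$, each stream has $\mathbb E_0N_T\le G/(32B)=\tau^{-2}/32\le K/32$. Let $n_i$ be the number of labeled copies of $e_i$. The law of the first phase is the same for all the streams, so some $i$ has $\mathbb E_0n_i\le1/32$. Fix this $i$ and the stream $\mathbf x^{(i)}$.

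We have $f_i(e_i)=1/4$, and $0\le f_i\le\tau/4$ at every other input in the stream. For $|u|\le1/4$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+u)\big)=-\tfrac12\log(1-4u^2)\le3u^2 .$$
By the chain rule, the laws of the transcript under $0$ and $f_i$ satisfy
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\tfrac3{16}\big(\mathbb E_0n_i+\tau^2\,\mathbb E_0N_T\big)\le\tfrac3{256}.$$
By Pinsker's inequality, their total variation distance is below $1/2$. On each round of the second phase $f_i(x_t)=\tau/4$, so
$$\mathbb E_0|p_t|+\mathbb E_i|p_t-\tau/4|\ge\frac\tau4\int\min(d\mathbb P_0,d\mathbb P_i)\ge\frac\tau8 .$$
There are at least $T/2$ such rounds. The two expected losses therefore sum to at least $G/16$, a contradiction.

Hence $\rho_\kappa\ge(G/32)/(8G/r)=r/256$. $\blacksquare$

## B Supplementary Tools

**Minimax theorem (Sion, 1958).** Let $X$ and $Y$ be nonempty convex subsets of Euclidean spaces, with $Y$ compact. If $F$ is continuous, convex in $x$ and concave in $y$, then $\inf_X\max_YF=\max_Y\inf_XF$.

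**Lemma 7 (Effect of missing labels).** *Let $P_0\succ0$, and let $g_t,u_t\ge0$ for $t\le n$. Put*
$$P_t=P_0+\sum_{s\le t}g_s\phi_s\phi_s^\top,\qquad Q_t=P_t+\sum_{s\le t}u_s\phi_s\phi_s^\top,\qquad J=\sum_{t\le n}u_t\|\phi_t\|^2_{P_{t-1}^{-1}} .$$
*Then:*

*(a) $P_t\preceq Q_t\preceq(1+J)P_t$ for all $t\le n$.*

*(b) $\sum_{t\le n}g_t\big(\|\phi_t\|^2_{P_t^{-1}}-\|\phi_t\|^2_{Q_t^{-1}}\big)\le J$, and every term is nonnegative.*

*Proof.* For $s\le t$, Cauchy–Schwarz gives $\phi_s\phi_s^\top\preceq\|\phi_s\|^2_{P_{s-1}^{-1}}P_{s-1}\preceq\|\phi_s\|^2_{P_{s-1}^{-1}}P_t$. Summing with weights $u_s$ proves (a).

For (b), let $\Phi_t=\log\det Q_t-\log\det P_t$, so that $\Phi_0=0\le\Phi_n$. With $\psi(z)=-\log(1-z)$, the matrix determinant lemma gives
$$\Phi_t-\Phi_{t-1}=\log\big(1+u_t\|\phi_t\|^2_{Q_{t-1}^{-1}}\big)+\psi\big(g_t\|\phi_t\|^2_{Q_t^{-1}}\big)-\psi\big(g_t\|\phi_t\|^2_{P_t^{-1}}\big).$$
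Since $\psi'\ge1$ on $[0,1)$, part (a) bounds the right side by
$$u_t\|\phi_t\|^2_{P_{t-1}^{-1}}-g_t\big(\|\phi_t\|^2_{P_t^{-1}}-\|\phi_t\|^2_{Q_t^{-1}}\big).$$
Summing over $t$ proves (b). $\square$

**Lemma 8 (Guarantee for BALANCE).** *Let $U_t$ be nondecreasing. Suppose that for every $n\le T$, the first $n$ menus contain items $Z_1^*,\dots,Z_n^*$ (which may depend on $n$) with $\|\sum_{t\le n}Z_t^*\|\le U_n$. Then the outputs $Z_t$ satisfy*
$$\Big\|\sum_{t\le n}Z_t\Big\|\le\Gamma U_n\quad\text{for all }n,\qquad\Gamma=16\Lambda^2\log(2T+2).$$

*Proof.* Consider the rounds up to $n$ that share one value $\lambda$ of $\lambda_t$, and renumber them $1,\dots,k$. The hypothesis, applied at the last of them, gives items with $\sum_{t\le k}Z_t^*\preceq\lambda I$. Put $\eta=1/(4\Lambda^2\lambda)$ and $M_t=\eta\sum_{s\le t}Z_s$.

We use the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric matrices. Together with the greedy choice and $e^{\eta Z_t^*}\preceq I+2\eta Z_t^*$, it gives
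$$\operatorname{tr}e^{M_t}\le\operatorname{tr}e^{M_{t-1}}+2\eta\operatorname{tr}\big(e^{M_{t-1}}Z_t^*\big).\tag{9}$$

We next find one matrix that dominates every $e^{M_{t-1}}$. Let $X_0=0$ and $X_t=e^{M_{t-1}/2}$. For $1\le s\le t$, Golden–Thompson and $M_{s-1}\preceq M_{t-1}$ give
$$\operatorname{tr}(X_sX_t)\ge\operatorname{tr}e^{(M_{s-1}+M_{t-1})/2}\ge\operatorname{tr}X_s^2 .$$
Hence, for $0\le s\le t$,
$$\operatorname{tr}(X_t-X_s)^2\le\operatorname{tr}X_t^2-\operatorname{tr}X_s^2.\tag{10}$$

For each dyadic interval $\mathcal I=(j2^i,(j+1)2^i]\subseteq(0,k]$, let $\Delta_{\mathcal I}=X_{(j+1)2^i}-X_{j2^i}$. Put $Y=\Lambda\sum_{\mathcal I}\Delta_{\mathcal I}^2$. Each $X_t$ is a sum of at most $\Lambda$ of these increments, so Cauchy–Schwarz gives $e^{M_{t-1}}=X_t^2\preceq Y$. There are at most $\Lambda$ interval lengths, and (10) telescopes for each length. Thus $\operatorname{tr}Y\le\Lambda^2\operatorname{tr}e^{M_k}$.

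Summing (9) now gives
$$\operatorname{tr}e^{M_k}\le T+1+2\eta\lambda\operatorname{tr}Y\le T+1+\tfrac12\operatorname{tr}e^{M_k}.$$
Therefore $\|\sum_{t\le k}Z_t\|\le4\Lambda^2\lambda\log(2T+2)$. The distinct values of $\lambda$ up to round $n$ sum to at most $2\lambda_n\le4U_n$, which proves the lemma. $\square$
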